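# The Optimal Almost Sure Last-Iterate Rate of Stochastic Gradient Methods under Interpolation Is $t^{-2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When smooth convex losses share a minimizer, the expected error of the last iterate of stochastic gradient descent (SGD) decays like $1/t$, up to logarithms. We show that individual runs can be polynomially slower, and we determine the optimal almost sure rate. With step sizes of order $t^{-1/3}$, the last iterates of SGD, stochastic heavy-ball (SHB), and stochastic Nesterov's accelerated gradient (SNAG) have error $o(t^{-2/3})$ almost surely. No step-size rule guarantees any prescribed faster rate, already in dimension two. For noiseless least squares in Hilbert space, this remains true when the step sizes may depend on the solution and on all future samples. For step sizes of order $t^{-p}$, the exact exponent is $\min\{2p,1-p\}$, and constant step sizes admit no almost sure rate at all. If one assumes only the ABC condition with $C=0$, the optimal exponent is $1/2$ for predictable step sizes and $2/3$ with clipping.

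## 1. Introduction

An almost sure convergence rate describes what happens along a single run of a stochastic algorithm. Liu and Yuan (2022) proved such rates for SGD, SHB, and SNAG under the ABC condition of Khaled and Richtárik (2020),
$$
\mathbb E\|\nabla f(x;\xi)\|^2\le A(f(x)-f^*)+B\|\nabla f(x)\|^2+C .
$$
For smooth convex objectives, their last-iterate rate is $O(t^{-1/3+\varepsilon})$. They asked whether the gap between this rate and the rate in expectation can be closed.

The known obstructions to closing it rely on heavy-tailed noise that persists at the minimizer. One might therefore expect the gap to disappear under *interpolation*, where every sample loss is minimized at the same point. In that setting $C=0$, and if the sample losses are uniformly smooth, the stochastic gradients are bounded on bounded sets.

In this paper, we show that a polynomial gap remains under interpolation, whatever step sizes are used, and we compute it exactly for all three methods.

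### 1.1 Related work

Sebbouh et al. (2021) proved almost sure rates for averaged SGD and for SHB with momentum tending to one. Under interpolation, both rates are $o(1/t)$. Their results do not cover the last iterate of SGD or of methods with fixed momentum, which were treated by Liu and Yuan (2022) and, for Hölder gradients, by Hudiani (2025).

Two recent papers give lower bounds when $C>0$. Ou et al. (2026) showed that the exponent $1/3$ is optimal for SGD with bounded predictable step sizes. Peng et al. (2026) allowed the step size to depend on the current gradient. For noise with $q\in(1,2]$ moments, they found the optimal time-uniform exponent $2(q-1)/(3q-1)$, which is $2/5$ under bounded variance. This expression formally tends to $2/3$ as $q\to\infty$, but their instances are one-dimensional and noisy at the minimizer. Under interpolation there is no gap in dimension one (Remark 2).

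Our lower bounds share two ideas with these papers. Ou et al. pair an increasingly flat coordinate with a quadratic one. Peng et al. use a "progress budget", which multiplies the frequency of informative samples by the displacement that each may cause. In our instances the limit on the displacement comes from the directions of the sample gradients. It requires no noise at the minimizer, and it applies even to step sizes chosen in hindsight.

Last-iterate rates *in expectation* under interpolation were studied by Varre et al. (2021) and Attia et al. (2025), among others. With constant step sizes, Dereziński and Dong (2026) obtained $O(1/t)$ for least squares, and Schliserman and Koren (2026) obtained $O(\log^3 t/t)$ for smooth convex losses. Galli et al. (2026) studied tail bounds for interpolating problems on which the expected error decays exponentially. We know of no earlier determination of the almost sure last-iterate rate for general smooth convex interpolating losses.

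### 1.2 Contributions

Table 1 compares our results with earlier ones. Each of our results holds for SGD, SHB, and SNAG with any fixed momentum parameter.

- For smooth convex interpolating losses, we prove the almost sure rate $o(t^{-2/3})$ (Theorem 1). For every sequence $r_t=o(t^{-2/3})$, we show that no step-size rule guarantees $O(r_t)$ (Theorem 2). The bounds match without logarithmic factors.
- For step sizes of order $t^{-p}$, we show that the exact exponent is $\min\{2p,1-p\}$ (Theorems 1 and 3). Constant step sizes, which are nearly optimal in expectation, can be arbitrarily slow almost surely.
- Under the ABC condition with $C=0$ alone, the exact exponent for these schedules is $\min\{p,1-p\}$. No predictable rule exceeds $1/2$, while clipping attains the exponent $2/3$ (Theorems 1, 3, and 4).

| Setting | Step size chosen before the current sample | Step size may use the current sample |
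|---|---|---|
| ABC, $C>0$ | $1/3$ (Liu and Yuan, 2022; Ou et al., 2026) | $2/5$ (Peng et al., 2026) |
| ABC, $C=0$ | $1/2$ (Theorems 1 and 4) | $2/3$ (Theorems 1 and 2) |
| Smooth interpolation | $2/3$ (Theorems 1 and 2) | $2/3$ (Theorems 1 and 2) |

*Table 1: Optimal last-iterate exponents for smooth convex objectives. The entry $2/5$ assumes bounded variance, and its lower bound is stated for time-uniform guarantees. All other entries concern almost sure rates.*

### 1.3 Problem statement and assumptions

We minimize $f:\mathbb R^d\to\mathbb R$ using unbiased gradient estimates $\nabla f(x;\xi_t)$, where the samples $\xi_t$ are i.i.d.

**Assumption 1 (smoothness and convexity).** The function $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x_*$.

We normalize $f^*=f(x_*)=0$ throughout. Assumption 1 gives
$$
\|\nabla f(x)\|^2\le 2Lf(x),\qquad f(z)\le 2f(y)+L\|z-y\|^2 . \tag{1}
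$$
The second inequality follows from the first, the descent lemma, and Young's inequality. By the first, the term $B\|\nabla f(x)\|^2$ in the ABC condition can be absorbed into the term with $A$.

**Assumption 2 (ABC condition with $C=0$).** There is a constant $A$ such that $\mathbb E\|\nabla f(x;\xi)\|^2\le Af(x)$ for all $x$.

**Assumption 3 (smooth interpolation).** We have $f=\mathbb E f(\cdot\,;\xi)$, where every $f(\cdot\,;\xi)$ is convex, has an $L$-Lipschitz gradient, and is minimized at $x_*$.

Assumption 3 implies Assumptions 1 and 2, with $A=2L$.

Fix $\beta\in[0,1)$, a starting point $x_1$, and $v_1=0$. With $g_t=\nabla f(x_t;\xi_t)$, the methods are
$$
v_{t+1}=\beta v_t-\alpha_tg_t,\qquad
x_{t+1}=\begin{cases}x_t+v_{t+1}&\text{(SHB)},\\ x_t-\alpha_tg_t+\beta v_{t+1}&\text{(SNAG)}.\end{cases} \tag{2}
$$
SGD is the case $\beta=0$. As in Liu and Yuan (2022), an auxiliary sequence lets us treat the methods together. Put $\kappa=\beta/(1-\beta)$ for SHB and $\kappa=\beta^2/(1-\beta)$ for SNAG. Then
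$$
z_t:=x_t+\kappa v_t\quad\text{satisfies}\quad z_{t+1}=z_t-\eta_tg_t,\qquad \eta_t:=\frac{\alpha_t}{1-\beta}. \tag{3}
$$

A step-size rule is *causal* if $\alpha_t$ is a measurable function of an independent random seed and the sample losses drawn at times $1,\dots,t$. It is *predictable* if it does not use the loss drawn at time $t$. We place no restriction on the sign or size of $\alpha_t$. Causal rules include clipping, AdaGrad-Norm, stochastic Polyak steps, and line search on the current loss. The notation $\alpha_t=\Theta(t^{-p})$ always refers to a positive deterministic sequence.

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before $\xi_t$ is drawn.

## 2. Lemmas on the effect of single steps

We use the following consequence of Freedman (1975, Theorem 1.6).

**Proposition 1.** Let $W_1,\dots,W_m$ be martingale differences with $|W_t|\le b$ and $\sum_t\mathbb E_tW_t^2\le V$, where $b$ and $V$ are positive constants. Then, for every $\rho>0$,
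$$
\mathbb P\Big(\sum_tW_t\ge\rho\Big)\le\Big(\frac{eV}{b\rho}\Big)^{\rho/b}.
$$

We also use Lévy's conditional Borel–Cantelli lemma (Williams, 1991, Theorem 12.15). It states that, almost surely, infinitely many events of an adapted sequence occur if and only if their conditional probabilities have an infinite sum.

Finally, we need an elementary fact. If nonnegative sequences satisfy $a_{t+1}\le\theta a_t+b_t$ with $\theta\in[0,1)$, and if $s_t>0$ and $s_{t+1}/s_t\to1$, then
$$
\limsup_{t\to\infty}\frac{a_t}{s_t}\le\frac1{1-\theta}\limsup_{t\to\infty}\frac{b_t}{s_t}. \tag{4}
$$

To cover clipping, the next two lemmas allow the directions $g_t$ in (2) to be slightly biased. We require only that, for some deterministic $\varepsilon_t\to0$,
$$
\mathbb E_t\|g_t\|^2\le Af(x_t),\qquad \|\mathbb E_tg_t-\nabla f(x_t)\|\le\frac{\varepsilon_tf(x_t)}{1+\|z_t\|}. \tag{5}
$$

**Lemma 1.** Let Assumption 1 and (5) hold, and let $\alpha_t=\Theta(t^{-p})$ with $p\in(0,1)$. Almost surely, $x_t$ and $z_t$ are bounded and
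$$
\sum_t\eta_tf(x_t)<\infty,\qquad \sum_t\eta_t\|g_t\|^2<\infty,\qquad \sum_tt^p\|v_t\|^2<\infty .
$$

Lemma 1 is a standard supermartingale estimate, proved in Appendix A. The next lemma is our main tool for upper bounds. It shows that the error of the last iterate is controlled by the squared lengths of individual steps, with no logarithmic loss.

**Lemma 2.** Under the hypotheses of Lemma 1, let $0<\gamma\le\min\{2p,1-p\}$ and $M=\max\{\kappa,66/p\}$. Then, almost surely,
$$
\limsup_{t\to\infty}t^\gamma f(x_t)\le 78M^2L\,\limsup_{t\to\infty}t^\gamma\|\eta_tg_t\|^2 .
$$

The proof is in Appendix B. It follows a Moreau envelope whose parameter tracks the sum of the step sizes remaining before a target time. Such remaining sums appear in the last-iterate analyses of Zamani and Glineur (2023) and Liu and Zhou (2024). Ou et al. (2026) use a different time-varying envelope for nonsmooth objectives.

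## 3. Almost sure last-iterate upper bounds

**Theorem 1.** Consider SGD, SHB, or SNAG with $\alpha_t=\Theta(t^{-p})$, where $p\in(0,1)$.

1. Under Assumptions 1 and 2, almost surely $f(x_t)=o\big(t^{-\min\{p,\,1-p\}}\big)$.
2. Under Assumption 3, almost surely $f(x_t)=o\big(t^{-\min\{2p,\,1-p\}}\big)$. In particular, $p=1/3$ gives
$$
f(x_t)=o(t^{-2/3}).
$$
3. Under Assumptions 1 and 2, take $p=1/3$ and multiply $\alpha_t$ by $\min\{1,G_t/\|\nabla f(x_t;\xi_t)\|\}$, where $G_t=(1+\|z_t\|)\log(t+1)$. Then almost surely $f(x_t)=o(t^{-\gamma})$ for every $\gamma<2/3$.

**Proof.** 1. Condition (5) holds with $\varepsilon_t=0$. Lemma 1 gives $\eta_t\|g_t\|^2\to0$, so $\|\eta_tg_t\|^2=o(t^{-p})$. Apply Lemma 2 with $\gamma=\min\{p,1-p\}$.

2. Let $y_t$ be the minimizer of $f$ nearest to $x_t$. The sequence $x_t$ is bounded by Lemma 1, and $f(x_t)\to0$ by part 1. Compactness therefore gives $\|x_t-y_t\|\to0$.

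Since $y_t$ is independent of $\xi_t$, Assumption 2 gives $\nabla f(y_t;\xi_t)=0$ almost surely. Hence $\|g_t\|\le L\|x_t-y_t\|\to0$ and $\|\eta_tg_t\|^2=o(t^{-2p})$. Apply Lemma 2 with $\gamma=\min\{2p,1-p\}$.

3. Regard the method as (2) with the deterministic step sizes $\alpha_t$ and the clipped gradients as directions $g_t$. Clipping does not increase the second moment, and its bias has norm at most $\mathbb E_t\|\nabla f(x_t;\xi_t)\|^2/G_t$. Thus (5) holds with $\varepsilon_t=A/\log(t+1)$. By Lemma 1, $z_t$ is bounded, so $\|\eta_tg_t\|^2=O(t^{-2/3}\log^2t)$. Lemma 2 completes the proof. ∎

**Remark 1.** Part 1 can also be obtained by adapting the weighted supermartingale argument of Liu and Yuan (2022). No argument that uses only the ABC condition can give part 2, as Theorem 3 will show.

Lemmas 1 and 2 hold, with the same proofs, in any separable Hilbert space. There, $\|g_t\|\le L\|x_t-x_*\|$ is bounded under Assumption 3, so part 2 holds with $O$ in place of $o$.

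## 4. Almost sure last-iterate lower bounds

We say that a rate $r_t$ *fails* on a problem if
$$
\limsup_{t\to\infty}\frac{f(x_t)}{r_t}=\infty\quad\text{almost surely.}
$$

We first describe the mechanism informally. Consider the two equations $w=0$ and $w+u=1$, and sample the second with a small probability $\pi$. Only the second equation moves $u$, and it moves $w$ by the same amount. To bring the error well below $\pi$ by time $T$, the method must move $u$ a constant distance using about $\pi T$ samples. Some of these samples must therefore displace $w$ by about $1/(\pi T)$, which causes an error of order $(\pi T)^{-2}$. The two errors balance at $\pi=T^{-2/3}$. Our instances repeat this conflict at infinitely many scales.

### 4.1 Two families of hard problems

Let $d_k=5^{-k}$. We choose unit vectors $e_0,e_1,\dots$ and closed intervals $I_1,I_2,\dots$ in one of two ways.

- **Least-squares problems in $\ell^2$.** The vectors $e_k$ form the standard basis, and $I_k=\{d_k\}$.
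- **Slab problems in $\mathbb R^2$.** Here $e_0=(1,0)$ and $e_k=(0,1)$ for all $k\ge1$. Starting from $I_0=[0,1]$, divide $I_{k-1}$ into five equal closed intervals, and let $I_k$ be the second or the fourth.

In both cases, define
$$
\phi_0(x)=\tfrac12\langle x,e_0\rangle^2,\qquad R_k(x)=\operatorname{dist}\big(\langle x,e_0+e_k\rangle,I_k\big),\qquad \phi_k(x)=\tfrac14R_k(x)^2\quad(k\ge1).
$$
Each $\phi_k$ is half the squared distance to a hyperplane or a slab, so it is convex and $1$-smooth. All of these functions vanish at a common point of norm at most one. This point is $\sum_{k\ge1}d_ke_k$ in the first family and $(0,u_*)$, with $\{u_*\}=\bigcap_kI_k$, in the second. We start from $x_1=0$.

A sample $\xi=(J,H)$ consists of a label $J\ge0$ and a weight $H\ge1$, and its loss is $f(x;\xi)=H\phi_J(x)$. We write $\pi_k=\mathbb P(J=k)>0$, and we will always have $\pi_0\ge1/2$.

Unless we call the problem *weighted*, $H\equiv1$ and Assumption 3 holds with $L=1$. In weighted problems, $\mathbb E[H^2\mid J]$ will be bounded by a constant $c$. Assumptions 1 and 2 then hold with $L=\mathbb EH$ and $A=2c$. In all cases, for $k\ge1$,
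$$
\nabla\phi_k(x)=\pm\tfrac12R_k(x)(e_0+e_k),\qquad f(x)\ge\tfrac14\langle x,e_0\rangle^2+\tfrac14\pi_kR_k(x)^2. \tag{6}
$$

For slab problems, we choose the intervals by fair coin flips, independent of the samples and of the seed of the step-size rule. If a rate fails with probability one in this joint experiment, then by Fubini's theorem it fails for almost every fixed choice of the intervals.

Call a sequence $r_t$ *regular* if it decreases to zero, $r_t\ge1/t$, and $r_{t+1}/r_t\to1$. Suppose that $r_t=\delta_tt^{-\gamma}$, with $0<\delta_t\to0$ and $0\le\gamma\le2/3$. Then
$$
\tilde r_t=t^{-\gamma}\Big(t^{-1/3}+\frac1t\sum_{s\le t}\sup_{i\ge s}\delta_i\Big)
$$
dominates $r_t$ and is still $o(t^{-\gamma})$. It is regular, since it decreases while $t^2\tilde r_t$ increases. It therefore suffices to prove our lower bounds for regular rates.

Given a regular rate, we will choose positive integers $N_k$ and probabilities $\pi_k$ such that, for all $k\ge1$,
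$$
\sqrt{r_{N_k}}\le\frac{d_k}{k},\qquad \pi_1\le\frac14,\qquad \pi_{k+1}\le2^{-k}\pi_k,\qquad \pi_kN_k\le2^{-k}. \tag{7}
$$
Once the $N_k$ are fixed, these conditions only ask that each $\pi_k$ be sufficiently small in turn. They imply $\mathbb P(J>k)\le2^{1-k}\pi_k$, and hence $\mathbb P(J\ge k)\le2\pi_k$ and $\pi_0\ge1/2$. Let
$$
\tau_k=\min\{t:J_t\ge k\}.
$$

**Lemma 3.** Let $r_t$ be regular and let (7) hold. Consider a slab problem with a causal rule, or a least-squares problem with arbitrary real step sizes. Weights are allowed. The following statements hold almost surely.

1. For all large $k$, we have $\tau_k>N_k$ and $J_{\tau_k}=k$.
2. If $f(x_t)=O(r_t)$, then there is a finite $K\ge1$ such that
$$
f(x_t)\le Kr_t,\qquad \|\eta_tg_t\|\le K\sqrt{r_t}\qquad\text{for all }t. \tag{8}
$$
Moreover, for infinitely many $k$, every $T\ge\tau_k$ with $R_k(x_T)<d_k/8$ satisfies
$$
\sum_{t<T}\mathbf 1\{J_t\ge k\}\min\big\{K\sqrt{r_t},\,|\eta_t|H_t\big\}\ge\frac{d_k}4. \tag{9}
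$$

For least-squares problems, the exceptional null set does not depend on the step sizes, the method, or $\beta$.

The proof is in Appendix C.

### 4.2 Arbitrary step sizes

**Theorem 2.** Let $r_t>0$ satisfy $r_t=o(t^{-2/3})$.

1. For SGD, SHB, or SNAG with any causal step-size rule, there is a slab problem in $\mathbb R^2$, satisfying Assumption 3, on which $r_t$ fails.
2. There is a least-squares problem in $\ell^2$, satisfying Assumption 3, such that with probability one
$$
\limsup_{t\to\infty}f(x_t)/r_t=\infty
$$
holds simultaneously for all three methods, all $\beta\in[0,1)$, and all real sequences $(\alpha_t)$.

**Proof.** We may assume that $r_t$ is regular. Fix $N_k$ as in (7). For integers $T_k$ to be chosen, put
$$
\pi_k=\frac{k\,r_{T_k}}{d_k^2}. \tag{10}
$$
Since $r_T\sum_{t\le T}\sqrt{r_t}\to0$, we can choose $T_1,T_2,\dots$ successively so large that (7) holds and
$$
\pi_k\sum_{t\le T_k}\sqrt{r_t}\le 2^{-k}\frac{d_k}{k}. \tag{11}
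$$
Because $r_t\ge1/t$, we have $\mathbb P(\tau_k>T_k)\le e^{-\pi_kT_k}\le e^{-k}$. Markov's inequality and the Borel–Cantelli lemma now show that, almost surely, for all large $k$,
$$
\tau_k\le T_k,\qquad \sum_{t\le T_k}\mathbf 1\{J_t\ge k\}\sqrt{r_t}\le\frac{d_k}{k}. \tag{12}
$$

Consider an outcome for which (12) and Lemma 3 hold, and suppose that $f(x_t)=O(r_t)$. By (6), (8), and (10),
$$
R_k(x_{T_k})^2\le\frac{4Kr_{T_k}}{\pi_k}=\frac{4Kd_k^2}{k}<\Big(\frac{d_k}8\Big)^2\qquad\text{for all large }k. \tag{13}
$$
Thus (9) holds with $T=T_k$ for infinitely many $k$. Together with (12), it gives $d_k/4\le Kd_k/k$ for infinitely many $k$, which is impossible.

This proves part 1. Part 2 follows as well, because (12) involves only the labels. ∎

**Remark 2.** Dimension two is the smallest possible in part 1. In dimension one, under Assumption 3, SGD with $\alpha_t=1/(2L)$ places $x_{t+1}$ between $x_t$ and $x_*$. Hence $f(x_t)$ is nonincreasing. It is also summable almost surely, because $\mathbb E_t|x_{t+1}-x_*|^2\le|x_t-x_*|^2-f(x_t)/(2L)$. It follows that $f(x_t)=o(1/t)$.

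### 4.3 Polynomial and constant step sizes

We next show that the first two parts of Theorem 1 are sharp for each value of $p$.

**Theorem 3.** Consider SGD, SHB, or SNAG with $\alpha_t=\Theta(t^{-p})$, where $p\in[0,1)$, and let $r_t>0$.

1. If $r_t=o(t^{-\min\{2p,\,1-p\}})$, then each family contains a problem satisfying Assumption 3 on which $r_t$ fails.
2. If $r_t=o(t^{-\min\{p,\,1-p\}})$, then each family contains a possibly weighted problem satisfying Assumptions 1 and 2 on which $r_t$ fails.

**Proof.** We may assume that $r_t$ is regular. In each case, we derive a contradiction from $f(x_t)=O(r_t)$ outside a null set.

1. If $p\ge1/3$, then $r_T\sum_{t\le T}\eta_t\to0$. Repeat the proof of Theorem 2 with $\eta_t$ in place of $\sqrt{r_t}$ in (11) and (12), and use the second term of the minimum in (9).

If $p<1/3$, then $\sqrt{r_t}=o(\eta_t)$. Choose parameters satisfying (7), with $N_k$ so large that $\sqrt{r_t}\le\eta_td_k/k$ for all $t\ge N_k$. For large $k$, the time $T=\tau_k$ exceeds $N_k$ and carries the label $k$. By (6) and (8),
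$$
\tfrac12\eta_TR_k(x_T)\le\|\eta_Tg_T\|\le K\eta_Td_k/k .
$$
Hence $R_k(x_T)<d_k/8$ for all large $k$. This contradicts (9), whose left side is zero when $T=\tau_k$.

2. Part 1 covers $p=0$ and $p\ge1/2$, so let $0<p<1/2$. Put $\theta_k=2^{-k}d_k/k$. Since $\sqrt{r_t}=o(t^{-p/2})$, we can choose $N_k$ such that
$$
\sqrt{r_t}\le\frac{d_k}{k}\min\Big\{1,\ \eta_t\sqrt{\theta_kt^p/k}\Big\}\qquad\text{for all }t\ge N_k .
$$
Choose $T_k$ successively so large that
$$
\pi_k=\theta_kT_k^{p-1}\quad\text{satisfies (7)},\qquad h_k:=\sqrt{\theta_kT_k^p/k}>1 .
$$
Given $J=k\ge1$, let $H=h_k$ with probability $h_k^{-2}$. In all other cases, let $H=1$. Then $\mathbb E[H\mid J]\le\mathbb E[H^2\mid J]\le2$.

The sample $(k,h_k)$ has probability $k/T_k$, so it is absent from the first $T_k$ draws with probability at most $e^{-k}$. Almost surely, for all large $k$, it therefore occurs at some time $T\in[\tau_k,T_k]$. At that time,
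$$
\tfrac12\eta_Th_kR_k(x_T)\le K\sqrt{r_T}\le K\eta_Th_kd_k/k ,
$$
so $R_k(x_T)<d_k/8$ for all large $k$.

On the other hand,
$$
\mathbb E\sum_{t\le T_k}\mathbf 1\{J_t\ge k\}\eta_tH_t\le4\pi_k\sum_{t\le T_k}\eta_t=O(\theta_k).
$$
By Markov's inequality and the Borel–Cantelli lemma, the random sum is almost surely at most $d_k/k$ for all large $k$. This contradicts (9). ∎

**Remark 3.** For $p=0$, part 1 applies to *every* sequence $r_t\to0$. With $\alpha_t=1$ and $\beta=0$, the method is the randomized Kaczmarz method in $\ell^2$ or the method of random projections onto slabs in the plane. Neither has any almost sure rate for $f(x_t)$ that is valid over its problem class.

**Remark 4.** These results also limit high-probability bounds. Suppose that a single causal rule satisfies
$$
\mathbb P\big(f(x_t)>c\,t^{-\gamma}\log^m(et/\delta)\big)\le\delta\qquad\text{for all }t\text{ and }\delta
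$$
on every problem satisfying Assumption 3, where $c$ and $m$ may depend on the problem. Taking $\delta=t^{-2}$ gives an almost sure rate, so Theorem 2 forces $\gamma\le2/3$. For constant step sizes, Theorem 3 excludes every $\gamma>0$.

### 4.4 Predictable step sizes under the ABC condition

Under Assumptions 1 and 2, the best polynomial schedule has exponent $1/2$. We show that adapting the step size to the past cannot improve it. The use of the current sample in part 3 of Theorem 1 is therefore necessary.

**Theorem 4.** Let $\gamma>1/2$. For SGD, SHB, or SNAG with any predictable rule, each family contains a weighted problem satisfying Assumptions 1 and 2 on which the rate $t^{-\gamma}$ fails.

**Proof.** We may assume that $\gamma\le2/3$, so that $r_t=t^{-\gamma}$ is regular. Choose $q>2$ so close to $2$ that its conjugate exponent $q'$ satisfies $\gamma(1+q'/2)>1$. Let $H$ be independent of $J$, with $\mathbb P(H>h)=h^{-q}$ for $h\ge1$. Then $\mathbb EH\le2$ and $\mathbb EH^2<\infty$.

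Fix $N_k$ as in (7), and define $\pi_k$ by (10). Since $r_T\sum_{t\le T}r_t^{q'/2}\to0$, we can choose the $T_k$ so that (7) holds and
$$
\frac{4k}{d_k}\Big(\pi_k\sum_{t\le T_k}r_t^{q'/2}\Big)^{1/q'}\le2^{-k}\frac{d_k}k. \tag{14}
$$

Let $a_t=\min\{1,|\eta_t|/\sqrt{r_t}\}$, which is predictable. Let $\zeta_k$ be the first time at which $J_t=k$ and $a_tH_t>k/d_k$. Then
$$
1\ge\mathbb P(\zeta_k<\infty)=\pi_k\Big(\frac{d_k}{k}\Big)^q\,\mathbb E\sum_{t\le\zeta_k}a_t^q. \tag{15}
$$
Define
$$
S_k=\sum_{t\le\min\{\zeta_k,T_k\}}\mathbf 1\{J_t\ge k\}H_ta_t\sqrt{r_t}.
$$
Predictability, Hölder's inequality, (14), and (15) give
$$
\mathbb ES_k\le4\Big(\pi_k\,\mathbb E\sum_{t\le\zeta_k}a_t^q\Big)^{1/q}\Big(\pi_k\sum_{t\le T_k}r_t^{q'/2}\Big)^{1/q'}\le2^{-k}\frac{d_k}k .
$$
Hence, almost surely, $S_k\le d_k/k$ and $\tau_k\le T_k$ for all large $k$.

Suppose that $f(x_t)=O(r_t)$, and let $k$ be large. By (13), there is a first time $T\in[\tau_k,T_k]$ with $R_k(x_T)<d_k/8$. At every earlier time with $J_t=k$, we have $R_k(x_t)\ge d_k/8$. At such times, (6) and (8) give $a_tH_t\le16K/d_k\le k/d_k$. Thus $\zeta_k\ge T$.

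The minimum in (9) is at most $KH_ta_t\sqrt{r_t}$. We obtain $d_k/4\le KS_k\le Kd_k/k$ for infinitely many $k$, a contradiction. ∎

## 5. Conclusions

The gap between almost sure and expected last-iterate rates identified by Liu and Yuan (2022) persists when the noise vanishes at the minimizer and has no heavy tails. Under smooth interpolation, the optimal almost sure rate of SGD, SHB, and SNAG is $o(t^{-2/3})$, and a deterministic schedule attains it. Faster rates require a change in the method, such as the averaging or increasing momentum of Sebbouh et al. (2021).

Our hard problems have infinitely many distinct sample losses, so the lower bounds do not apply to a fixed finite sum. It would be interesting to determine how the best time-uniform bound for finite sums depends on the number of losses.

## Appendix A. Proof of Lemma 1

Convexity and (5) give
$$
\langle\mathbb E_tg_t,z_t-x_*\rangle\ge\big(1-\varepsilon_t(1+\|x_*\|)\big)f(x_t)-\kappa\|\nabla f(x_t)\|\,\|v_t\| .
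$$
By Young's inequality and (1),
$$
2\eta_t\kappa\|\nabla f(x_t)\|\,\|v_t\|\le(1-\beta)\|v_t\|^2+\frac{2L\kappa^2}{1-\beta}\eta_t^2f(x_t).
$$
Since $v_{t+1}=\beta v_t+(1-\beta)(-\eta_tg_t)$, we also have
$$
\|v_{t+1}\|^2\le\beta\|v_t\|^2+(1-\beta)\eta_t^2\|g_t\|^2. \tag{16}
$$

Let $Y_t=\|z_t-x_*\|^2+\|v_t\|^2$. Expanding (3) and combining these estimates yields
$$
\mathbb E_tY_{t+1}\le Y_t-(2-o(1))\,\eta_tf(x_t),
$$
where the $o(1)$ term is deterministic. Each $Y_t$ is integrable by induction, since $f(x_t)$ is at most a constant multiple of $Y_t$. From some deterministic time on, $Y_t$ is thus a nonnegative supermartingale. It is bounded almost surely, and $\sum_t\eta_t\mathbb Ef(x_t)<\infty$. By (5), $\sum_t\eta_t\mathbb E\|g_t\|^2<\infty$ as well.

Finally, (16) gives, for a constant $c$ and all large $t$,
$$
(t+1)^p\|v_{t+1}\|^2\le\frac{1+\beta}2\,t^p\|v_t\|^2+c\,\eta_t\|g_t\|^2 .
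$$
Summing over $t$ proves the last assertion. ∎

## Appendix B. Proof of Lemma 2

For $\lambda>0$, define the Moreau envelope
$$
f_\lambda(z)=\min_y\Big\{f(y)+\frac{\|z-y\|^2}{2\lambda}\Big\}.
$$
If $y$ attains the minimum, put $u_\lambda(z)=(z-y)/\lambda=\nabla f(y)$. Then $f_\lambda(z)=f(y)+\frac\lambda2\|u_\lambda(z)\|^2$. Together with (1), this gives
$$
\frac\lambda2\|u_\lambda(z)\|^2\le f_\lambda(z)\le f(z)\le2f_{1/L}(z). \tag{17}
$$

**Lemma 4.** Let $\lambda=\lambda'+\eta$ with $0<\eta\le\lambda'/4$, and let $u=u_\lambda(z)$. For all vectors $g$ and $m$,
$$
f_{\lambda'}(z-\eta g)\le f_\lambda(z)-\eta\langle u,g-m\rangle+\frac{\eta^2}{\lambda'}\|g\|^2+\eta\|m-\nabla f(z)\|^2 .
$$

**Proof.** Use $y=z-\lambda u$ as a candidate in the definition of $f_{\lambda'}(z-\eta g)$. Since $z-\eta g-y=\lambda'u-\eta(g-u)$,
$$
f_{\lambda'}(z-\eta g)\le f_\lambda(z)-\frac\eta2\|u\|^2-\eta\langle u,g-u\rangle+\frac{\eta^2}{2\lambda'}\|g-u\|^2 .
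$$
The last term is at most $\frac{\eta^2}{\lambda'}\|g\|^2+\frac\eta4\|u\|^2$. Monotonicity of $\nabla f$, applied at $z$ and $y$, gives $\langle u,\nabla f(z)-u\rangle\ge0$. Therefore
$$
-\langle u,g-u\rangle\le-\langle u,g-\nabla f(z)\rangle\le-\langle u,g-m\rangle+\tfrac14\|u\|^2+\|m-\nabla f(z)\|^2 .
$$
Substituting both bounds cancels the terms in $\|u\|^2$. ∎

**Proof of Lemma 2.** Fix a rational $a>0$, and let
$$
E=\Big\{\limsup_{t\to\infty}t^\gamma\|\eta_tg_t\|^2<a^2\Big\}.
$$
It suffices to show that $\limsup_t t^\gamma f(x_t)\le78M^2La^2$ almost surely on $E$.

*Step 1: truncation.* Define
$$
\hat g_t=g_t\mathbf 1\{\|\eta_tg_t\|\le at^{-\gamma/2}\},\qquad m_t=\mathbb E_t\hat g_t,\qquad q_t=\mathbb P_t(\hat g_t\ne g_t).
$$
On $E$, we have $\hat g_t=g_t$ for all large $t$. By Lévy's lemma, $\sum_tq_t<\infty$ almost surely on $E$. The Cauchy–Schwarz inequality, (5), and smoothness give
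$$
\|m_t-\nabla f(z_t)\|^2\le3\big(Af(x_t)q_t+\varepsilon_t^2f(x_t)^2+L^2\kappa^2\|v_t\|^2\big). \tag{18}
$$

*Step 2: stopping times.* For a positive integer $n$, put $\rho=M^2La^2n^{-\gamma}$ and
$$
F_t=f(x_t)+L\|z_t-x_t\|^2,\qquad \sigma=\inf\{t\ge n:F_t\le2\rho\},\qquad \tau=\inf\{t>\sigma:F_t>26\rho\}.
$$
By (1), $f(z_t)\le2F_t$.

Apply (4) to $\|v_{t+1}\|\le\beta\|v_t\|+(1-\beta)\|\eta_tg_t\|$. On $E$, this gives $\limsup_t t^{\gamma/2}\|v_t\|<a$. Lemma 1 also gives $\min_{n\le t\le2n}f(x_t)=o(n^{p-1})=o(\rho)$. Since $M\ge\kappa$, almost surely on $E$ we have, for all large $n$,
$$
L\|z_t-x_t\|^2\le\rho\quad\text{for all }t\ge n,\qquad \sigma\le2n. \tag{19}
$$

*Step 3: concentration.* Fix a deterministic integer $T\in(n,3n]$. For $n\le t\le T$, let
$$
\lambda_t=\frac1L+\sum_{i=t}^{T-1}\eta_i,\qquad u_t=u_{\lambda_t}(z_t).
$$
For $t<T$, we have $\lambda_{t+1}\ge c(T-t)n^{-p}$, with $c>0$ independent of $n$, $t$, and $T$. Consequently, uniformly in $T$,
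$$
\sum_{t=n}^{T-1}\frac{\eta_t^2}{\lambda_{t+1}}=O(n^{-p}\log n). \tag{20}
$$

For $n\le t<T$, define the martingale differences
$$
W_t=\mathbf 1\{\sigma\le t<\tau\}\Big[-\eta_t\langle u_t,\hat g_t-m_t\rangle+\frac{\eta_t^2}{\lambda_{t+1}}\big(\|\hat g_t\|^2-\mathbb E_t\|\hat g_t\|^2\big)\Big].
$$
On $\{\sigma\le t<\tau\}$, we have $F_t\le26\rho$. There, (17), (5), and the truncation give
$$
\|u_t\|^2\le\frac{104\rho}{\lambda_{t+1}}\le104L\rho,\qquad \mathbb E_t\|\hat g_t\|^2\le26A\rho,\qquad \|\eta_t\hat g_t\|^2\le\frac{\rho}{M^2L}.
$$
These bounds do not require the event $E$. They imply
$$
|W_t|\le\frac{2\sqrt{104}\,\rho}{M}+\frac{\rho}{M^2}\le\frac{22\rho}{M},\qquad
\mathbb E_tW_t^2\le2(104\rho+\rho)\,26A\rho\,\frac{\eta_t^2}{\lambda_{t+1}} .
$$

Apply Proposition 1 with $b=22\rho/M$ and, by (20), with $V=O(\rho^2n^{-p}\log n)$. Since $\rho/b\ge3/p$,
$$
\mathbb P\Big(\sum_{t=n}^{T-1}W_t\ge\rho\Big)=O\big(n^{-3}(\log n)^{3/p}\big).
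$$
This bound is summable over $n$ and the $2n$ choices of $T$. Hence, almost surely, for all large $n$ and all $T\in(n,3n]$,
$$
\sum_{t=n}^{T-1}W_t<\rho. \tag{21}
$$

*Step 4: the error stays below the threshold.* Work on $E$, outside the null sets above. Let $n$ be large, and suppose that $\tau\le3n$. Take $T=\tau$.

For $\sigma\le t<T$, we have $g_t=\hat g_t$ and $\eta_t\le1/(4L)\le\lambda_{t+1}/4$. Apply Lemma 4 with $m=m_t$ at each of these times and sum. This gives
$$
f_{1/L}(z_T)\le f(z_\sigma)+\sum_{t=n}^{T-1}W_t+26A\rho\sum_{t=\sigma}^{T-1}\frac{\eta_t^2}{\lambda_{t+1}}+\sum_{t=\sigma}^{T-1}\eta_t\|m_t-\nabla f(z_t)\|^2 .
$$
The first term on the right is at most $4\rho$. The second is less than $\rho$ by (21), and the third is $o(\rho)$ by (20). By (18), the fourth is at most
$$
78A\rho\sum_{t\ge n}\eta_tq_t+78\rho\sum_{t\ge n}\varepsilon_t^2\eta_tf(x_t)+O(n^{-2p})\sum_{t\ge n}t^p\|v_t\|^2 .
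$$
All three series converge, by Step 1 and Lemma 1. Since $\gamma\le2p$, this expression is $o(\rho)$.

Thus $f_{1/L}(z_T)\le6\rho$ for large $n$. Now (1), (17), and (19) give
$$
F_T\le2f(z_T)+2L\|z_T-x_T\|^2\le4f_{1/L}(z_T)+2\rho\le26\rho ,
$$
which contradicts the definition of $\tau$.

We conclude that $\sigma\le2n$ and $\tau>3n$ for all large $n$. Hence $f(x_t)\le26M^2La^2n^{-\gamma}$ whenever $2n\le t\le3n$. These intervals cover all large $t$, and $3^\gamma\le3$. Therefore $t^\gamma f(x_t)\le78M^2La^2$ for all large $t$. ∎

## Appendix C. Proof of Lemma 3

By (7), $\mathbb P(\tau_k\le N_k)\le2\pi_kN_k\le2^{1-k}$ and $\mathbb P(J_{\tau_k}\ne k)\le2^{1-k}$. Part 1 follows from the Borel–Cantelli lemma. We prove part 2 in three steps.

*Step 1: a small error forces short steps.* Suppose that $f(x_t)=O(r_t)$. By (6), $\langle x_t,e_0\rangle=O(\sqrt{r_t})$.

For SHB, $v_{t+1}=x_{t+1}-x_t$. For SNAG, $(1+\beta)v_{t+1}=\beta v_t+x_{t+1}-x_t$. In both cases,
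$$
|\langle v_{t+1},e_0\rangle|\le\tfrac12|\langle v_t,e_0\rangle|+|\langle x_{t+1}-x_t,e_0\rangle| .
$$
By (4), $\langle v_t,e_0\rangle=O(\sqrt{r_t})$.

Every stochastic gradient is a multiple of $e_0$ or of some $e_0+e_k$. Therefore
$$
\|\alpha_tg_t\|\le\sqrt2\,|\langle\alpha_tg_t,e_0\rangle|=\sqrt2\,|\langle\beta v_t-v_{t+1},e_0\rangle|=O(\sqrt{r_t}).
$$
Another application of (4) gives $\|v_t\|=O(\sqrt{r_t})$. We can thus choose $K\ge1$ such that (8) holds and
$$
|\langle x_t,e_0\rangle|+\|z_t-x_t\|\le K\sqrt{r_t}\qquad\text{for all }t. \tag{22}
$$

*Step 2: infinitely many intervals are initially far away.* Let $D_t^k=\operatorname{dist}(\langle z_t,e_k\rangle,I_k)$. We claim that, almost surely,
$$
D^k_{\tau_k}\ge d_k/2\qquad\text{for infinitely many }k. \tag{23}
$$

In a least-squares problem, no gradient before time $\tau_k$ has a component along $e_k$. Hence $D^k_{\tau_k}=d_k$ for every $k$, whatever the step sizes are.

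In a slab problem, condition on all labels and weights and on the seed of the rule. By causality, $z_{\tau_k}$ is then determined by $I_1,\dots,I_{k-1}$. The two candidates for $I_k$ are at distance $d_k$ from each other, so at least one is at distance at least $d_k/2$ from $\langle z_{\tau_k},e_k\rangle$. The event $\{D^k_{\tau_k}\ge d_k/2\}$ is determined by the first $k$ coins, and it has probability at least $1/2$ given the first $k-1$. Lévy's lemma proves (23).

*Step 3: only rare samples can close the distance.* Take $k\ge8K$ with $\tau_k>N_k$ and $D^k_{\tau_k}\ge d_k/2$, and write $D_t=D_t^k$. For $t\ge\tau_k$, (7) gives $K\sqrt{r_t}\le d_k/8$. By (22) and (8),
$$
|D_t-R_k(x_t)|\le d_k/8,\qquad |D_{t+1}-D_t|\le d_k/8 .
$$

Suppose that $T\ge\tau_k$ and $R_k(x_T)<d_k/8$. Then $D_T<d_k/4$. Let $s$ be the last time in $[\tau_k,T]$ with $D_s\ge d_k/2$, so that $s<T$. For $s\le t<T$, we have $D_t\le5d_k/8$, and hence $R_k(x_t)\le3d_k/4$.

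At these times, a sample with label $j<k$ satisfies $\langle g_t,e_k\rangle=0$. For $j=0$, and for least-squares problems, this follows from orthogonality. In a slab problem with $1\le j<k$, every point within distance $d_k$ of $I_k$ lies in $I_{k-1}\subseteq I_j$, so the gradient vanishes.

A sample with label $j\ge k$ satisfies
$$
|\langle g_t,e_k\rangle|\le\tfrac12H_t\big(R_k(x_t)+d_k\big)\le H_t .
$$
For slab problems, this uses $I_j\subseteq I_k$. For least-squares problems, only $j=k$ contributes.

Combining these observations with (3) and (8), we obtain
$$
\frac{d_k}4\le D_s-D_T\le\sum_{t=s}^{T-1}|\langle\eta_tg_t,e_k\rangle|\le\sum_{t<T}\mathbf 1\{J_t\ge k\}\min\big\{K\sqrt{r_t},\,|\eta_t|H_t\big\},
$$
which is (9).

For least-squares problems, all three steps are deterministic once the $\tau_k$ are finite and part 1 holds. The exceptional null set therefore depends only on the labels. ∎
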